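# Routing with Coupled Uncertainty: The Price of a Per-Arm Label Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with coupled uncertainty, every pull returns a cheap coarse measurement, and ground truth is available on a fraction $\alpha_i$ of the pulls of arm $i$. Without contexts, sufficiently high correlation removes $\alpha_i$ from the leading term of the regret. We determine how much of this gain survives against context-dependent policies. We assume i.i.d. contexts, bounded rewards, a fixed number of arms, coarse variances bounded below, and $\alpha_i\ge T^{-1/2}$. For every finite policy class that disagrees somewhere about each arm, we find the minimax regret up to factors logarithmic in $T$ and the class size. The gain can vanish entirely, even as the correlation tends to one. It returns for every such class if an optimal policy is known to give each arm either no traffic or a constant share, because labels earned on that traffic can be spent elsewhere. When the correlation is unknown, we also find the whole trade-off between regret under a perfect judge and regret under imperfect ones.

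## 1 Introduction

Language models are often graded by other language models, with people checking a small part of the output. *Learning with Coupled Uncertainty* (Anonymous), cited below as LCU, models this as a bandit problem. The judge scores every pull, and ground truth may be requested on a fraction $\alpha_i$ of the pulls of arm $i$. Its algorithm CUUCB has leading regret term $\sqrt{C_\alpha T\log T}$, where

$$C_\alpha=\sum_i\Big(\frac{\tau_i^2}{\alpha_i}+\rho(i)^2\,\mathrm{Var}^{\rm G}(i)\Big),\qquad \tau_i^2=\mathrm{Var}^{\rm G}(i)\,(1-\rho(i)^2),$$

and $\rho(i)$ is the correlation between judge and ground truth. Once $\tau_i^2\le\alpha_i$ for all $i$, the scarcity of labels costs only a constant factor in this term.

That guarantee is relative to the best single arm. One of its motivating applications, routing prompts to models, calls for policies that depend on the prompt, and LCU leaves this extension open. It is natural to hope for regret $\sqrt{C_\alpha T\log|\Pi|}$ against a policy class $\Pi$.

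We show that this can fail by a polynomial factor, and that the cause is the per-arm budget. A model that the judge dislikes may still be the best choice on a small set of prompts. Finding that set takes labels, and each label must be earned by $1/\alpha_i$ pulls of an apparently bad arm.

Two quantities control this cost. The star number $s_i$ counts the separate niches in which $\Pi$ can place arm $i$. The traffic floor $u$ is a known lower bound on the nonzero shares of traffic that an optimal policy gives to the arms; $u=0$ imposes no restriction. Under the assumptions of Section 3, with a fixed number of arms, the minimax regret is, up to logarithmic factors,

$$\sqrt{T\Big(1+\sum_i\frac{\tau_i^2}{\alpha_i}\Big)}+\sum_i\min\Big\{\frac{m_i}{\alpha_i},\ \tau_i\sqrt{\frac{m_iT}{\alpha_i}}\Big\},\qquad m_i=\min\Big\{s_i,\ \frac1u,\ \sqrt{\alpha_iT}\Big\}.\tag{1}$$

The first term is the analogue of the CUUCB rate. The second can reach $\sqrt{T/\alpha_i}$, a rate attainable with no judge at all.

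To attain (1) we tune our algorithm using bounds on the $\tau_i$, whereas CUUCB needs none. We show that this difference is unavoidable. For every level $M\ge\sqrt T$ of regret allowed under a perfect judge, we find the best possible regret at all other correlations, up to logarithmic factors and an additive $M$. A single algorithm attains it at all of them. In particular, a learner that takes full advantage of a perfect judge can be forced to do polynomially worse, under a nearly perfect one, than a learner that ignores the judge.

## 2 Related Work

Correlated side measurements have been used in bandits as control variates (Verma & Hanawal, 2021), as surrogate rewards (Ji et al., 2025), and for best-arm identification (Ma et al., 2026). Like LCU, these works compare with a fixed arm. Their estimators, and ours, are related to augmented inverse propensity weighting (Robins & Rotnitzky, 1995). Sridhar et al. (2026) study contextual routing with surrogate rewards. Lee & Kosorok (2026) study contextual bandits with one label budget shared by all arms, and obtain a worst-case rate of $\sqrt{T/\alpha}$ for $\alpha T$ labels. Their method favors labeling actions drawn with low probability, as ours does. In their model, labels do not have to be earned arm by arm.

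The closest lower bounds concern loss predictors and small variance, with every reward observed. For predictors with total squared error $\mathcal E$, Wei et al. (2020) obtain the rate $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$ for a worst-case policy class. They show that it is unattainable for unknown $\mathcal E$, and give an adaptive bound of $\sqrt{\mathcal E}\,T^{1/3}$. Jia et al. (2024) show that variance-dependent bounds must involve the eluder dimension. Both papers hide a good action at one of many contexts, and our hard instances use this idea. The second term of (1) takes the form of the rate of Wei et al. when $\alpha_i=1$, $u=0$ and $s_i$ is large, but it is then dominated by the first term. Our results describe how a per-arm budget makes it dominant, how traffic removes it, and the full price of adaptation in this model.

The star number is due to Hanneke & Yang (2015), as is the observation that minimal covers yield stars. Foster et al. (2021) use it for gap-dependent contextual bandit bounds. Our algorithm builds on policy elimination (Dudík et al., 2011), exponential weights (Freund & Schapire, 1997) and truncated means (Bubeck et al., 2013).

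## 3 The Contextual Coupled Uncertainty Framework

There are $K\ge2$ arms and $T\ge2$ rounds. The triples $(x_t,r^{\rm G}_t,r^{\rm C}_t)$ are i.i.d. from an unknown law, with $r^{\rm G}_t,r^{\rm C}_t\in[0,1]^K$. The learner sees the context $x_t$, pulls $i_t$, and observes $r^{\rm C}_t(i_t)$. It may then request the *label* $r^{\rm G}_t(i_t)$.

Let $N_t(i)$ and $N^{\rm G}_t(i)$ count the pulls and labels of arm $i$. We require, almost surely,

$$N^{\rm G}_t(i)\le\alpha_iN_t(i)+1\qquad\text{for all }t,i.\tag{2}$$

The threshold rule of LCU satisfies (2). Throughout, $\alpha_i\in[T^{-1/2},1]$.

Let $\Pi$ be a finite class of maps from contexts to arms. A policy has value $v(\pi)=\mathbb E\,r^{\rm G}(\pi(x))$ and gives arm $i$ the *share* $u_\pi(i)=\mathbb P(\pi(x)=i)$. The regret is

$$R_T=T\max_{\pi\in\Pi}v(\pi)-\mathbb E\sum_{t=1}^Tr^{\rm G}_t(i_t).$$

**Definition 3.1 (Star number of an arm).** $s_i$ is the largest $n$ for which there are contexts $z_1,\dots,z_n$ and policies $\pi_0,\pi_1,\dots,\pi_n\in\Pi$ such that $\pi_j(z_l)=i$ if and only if $j=l$.

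**Assumption 3.2.** $s_i\ge1$ for all $i$. That is, at some context one policy chooses $i$ and another does not.

**Assumption 3.3.** $\mathrm{Var}^{\rm C}(i)\ge\nu$ for all $i$, for a known $\nu\in(0,1/100]$.

For $\tau\in[0,1/4]^K$ and $u\in[0,1]$, let $\mathcal P(\tau,u)$ be the set of laws satisfying Assumption 3.3 for which:

- $\mathrm{Var}^{\rm G}(i)(1-\rho(i)^2)=\min_\lambda\mathrm{Var}(r^{\rm G}(i)-\lambda r^{\rm C}(i))\le\tau_i^2$ for all $i$;
- some optimal $\pi^*\in\Pi$ has $u_{\pi^*}(i)\in\{0\}\cup[u,1]$ for all $i$.

As in LCU, variances include the randomness of the context, and the judge's bias and scale on each arm are unknown. We call the judge *perfect* on $\mathcal P(0,u)$. Put

$$d_i=\min\{s_i,1/u\},\qquad m_i=\min\{d_i,\sqrt{\alpha_iT}\},\qquad D=K+\sum_i\frac{\tau_i^2}{\alpha_i}.$$

At the true residual variances, $D$ has the order of $C_\alpha$ whenever the ground-truth variances are bounded below. Our bounds also involve

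$$A_i=\min\Big\{\frac{m_i}{\alpha_i},\ \tau_i\sqrt{\frac{m_iT}{\alpha_i}}\Big\},\qquad \psi(B,\varepsilon,d)=\min\Big\{\frac1B,\ \Big(\frac{\varepsilon^4}{B}\Big)^{1/3},\ \frac{d\varepsilon^2}{B}\Big\}.$$

## 4 Lower Bounds under a Per-Arm Budget

In the hard instances, the judge rates arm $a$ slightly below the others everywhere. Either it is right, or at one of $n$ contexts it misses a bonus of size $h$ that occurs with probability $\kappa$. Finding the bonus takes about $n/\kappa$ labels, and hence $n/(\kappa\alpha_a)$ pulls, each costing about $\kappa h$.

**Lemma 4.1 (Cost of finding a niche).** *Fix an arm $a$, an integer $1\le n\le d_a$, and $h\in(0,1/4]$, $\kappa\in(0,1/8]$ with $\kappa h^2\le n\tau_a^2$. There are $P_0\in\mathcal P(0,u)$ and $P_1,\dots,P_n\in\mathcal P(\tau,u)$ such that every learner satisfies*

$$R_T(P_0)>\frac{hn}{8\alpha_a}\qquad\text{or}\qquad\max_{0\le j\le n}R_T(P_j)\ge\frac{\kappa hT}{8n}.$$

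Two choices of $(n,h,\kappa)$, together with standard two-point bounds, give the following. The proofs are in Appendix B.

**Theorem 4.2 (Lower bounds).** *There is a universal $c>0$ such that the following hold for all $\tau$ and $u$.*

*(a) Every learner has worst-case regret at least $\frac cK\big(\sqrt{DT}+\sum_iA_i\big)$ on $\mathcal P(\tau,u)$.*

*(b) Let $M\ge\sqrt T$. A learner with regret at most $M$ throughout $\mathcal P(0,u)$ has worst-case regret at least $\frac cKF(M,\tau)$ on $\mathcal P(\tau,u)$, where*

$$F(M,\tau)=\sqrt{DT}+T\sum_{i:\ 33\alpha_iM\le d_i}\psi(\alpha_iM,\tau_i,d_i).$$

## 5 Coupled Uncertainty Policy Elimination

We match Theorem 4.2 with an algorithm called CUPE. Besides $\Pi,T,\alpha,\nu$, its inputs are $u$ and a number $M\ge1$. It is not given $\tau$. Set

$$L=\log(8K|\Pi|T^3),\qquad n_0=\lceil16L/\nu\rceil,\qquad n_1=\lceil\sqrt{KTL}\rceil,\qquad\zeta=L/n_1 .$$

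### 5.1 Estimating the Calibration and the Shares

CUPE first pulls each arm $i$ exactly $\lceil(n_0+L)/\alpha_i\rceil$ times and labels the last $n_0$ pulls. This respects (2) and leaves at least $L$ unspent labels per arm. Let $f_i$ be the least-squares line predicting $r^{\rm G}(i)$ from $r^{\rm C}(i)$, clipped to $[0,1]$.

It then pulls arm 1 for $n_1$ rounds without labels, and computes empirical shares $\hat u_\pi(i)$ from those contexts. Let $V_0$ contain the policies such that, for every $i$, either $\hat u_\pi(i)=0$ or $2\hat u_\pi(i)+2\zeta\ge u$. If there are none, put $V_0=\Pi$.

Let $\mathcal S$ be the event that, for all $\pi$ and $i$,

$$\hat u_\pi(i)\le2u_\pi(i)+\zeta,\qquad u_\pi(i)\le2\hat u_\pi(i)+2\zeta,\tag{3}$$

and every zero share is estimated as zero. Lemma A.1(a) gives $\mathbb P(\mathcal S^c)\le2K|\Pi|e^{-L}$. On $\mathcal S$ we have $\pi^*\in V_0$.

### 5.2 Earning and Spending Labels

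Given a set $V$ of surviving policies, we choose two objects for each arm $i$.

The *cover* $U_i$ is a minimal nonempty subset of $V$ with the same union of the sets $\{x:\pi(x)=i\}$ as $V$. If $|U_i|\ge2$, each member has a context where it is the only member choosing $i$. Taking one member as $\pi_0$ in Definition 3.1 shows that

$$|U_i|\le s_i+1\le2s_i.\tag{4}$$

The *earner* $\pi^{(i)}$ maximizes $\hat u_\pi(i)$ over $V$. Call the maximum $\hat u_i$. Set $\theta_i=\hat u_i/(16K)$ if $\hat u_i\ge2\zeta$, and $\theta_i=0$ otherwise.

With two further distributions $Q_t,Q'_t$ on $V$, specified in Algorithm 1, the policy for round $t$ is drawn from

$$W_t=\frac14\Big(Q_t+Q'_t+\frac1K\sum_i\mathrm{Unif}(U_i)+\frac1K\sum_i\delta_{\pi^{(i)}}\Big).$$

Arm $i$ is then pulled at $x$ with probability $p_t(i|x)=W_t\{\pi:\pi(x)=i\}$. The pull is labeled with probability

$$q_t(i|x)=\min\Big\{1,\ \frac{\alpha_i}4\Big(1+\frac{\theta_i}{p_t(i|x)}\Big)\Big\}.$$

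This moves the labels earned by $\pi^{(i)}$ to contexts where arm $i$ is seldom tried.

If a request would violate (2), CUPE withholds it and pulls arm 1 without labels until the end. Lemmas 5.1 and 5.2 concern the run without this safeguard. The first shows that the safeguard is rarely needed.

**Lemma 5.1 (Budget guarantee).** *Given any warm-up on which $\mathcal S$ holds, (2) is violated with probability at most $Ke^{-L}$.*

### 5.3 Clipped Estimators of Policy Values

Write $[y]_\Lambda$ for $y$ clipped to $[-\Lambda,\Lambda]$, and $\ell_t$ for the indicator that round $t$ is labeled. Abbreviate $p_t=p_t(i_t|x_t)$, $q_t=q_t(i_t|x_t)$ and $\hat r_t=f_{i_t}(r^{\rm C}_t(i_t))$. Define

$$y_t=\Big[\frac{\hat r_t}{p_t}\Big]_\Lambda+\ell_t\Big[\frac{r^{\rm G}_t(i_t)-\hat r_t}{p_tq_t}\Big]_\Lambda,\qquad Y_t(\pi)=\mathbb 1\{\pi(x_t)=i_t\}\,y_t .$$

**Algorithm 1 (CUPE).** Run the warm-up of Section 5.1. Then, for $k=0,1,\dots$ until round $T$:

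1. Set $V=V_k$, $n=2^k$, $\Lambda=4M+\sqrt{Kn/L}$ and $H=Kn/L$. Compute $U_i,\pi^{(i)},\theta_i$. Start $Q_t$ and $Q'_t$ uniform on $V$.
2. For $n$ rounds, draw $\pi_t\sim W_t$, pull $\pi_t(x_t)$, and label with probability $q_t$. Update $Q_{t+1}\propto Q_te^{g_t}$ and $Q'_{t+1}\propto Q'_te^{g'_t}$, where
$$g_t(\pi)=\frac{Y_t(\pi)^2}{4\Lambda^2},\qquad g'_t(\pi)=\min\Big\{1,\frac1{H\,p_t(\pi(x_t)|x_t)}\Big\}.$$
3. With sums over this epoch, compute
$$\hat v(\pi)=\frac1n\sum_tY_t(\pi),\qquad w_k=\frac3n\sqrt{L\max_{\pi\in V}\sum_tY_t(\pi)^2}+\frac{54\Lambda L}n.$$
4. Set $V_{k+1}=\{\pi\in V:\hat v(\pi)\ge\max_V\hat v-4w_k\}$.

The distribution $Q_t$ favors policies whose estimates have been noisy, and $Q'_t$ favors those that have been poorly covered. Together they keep the star numbers out of the radius $w_k$.

Let $\varepsilon_i^2=\mathbb E\,(r^{\rm G}(i)-f_i(r^{\rm C}(i)))^2$ for a fresh draw, with $f_i$ held fixed. Put

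$$\Sigma=K+\sum_i\frac{\varepsilon_i^2}{\alpha_i},\qquad\beta=48K\sum_{i:\ \alpha_iM<48Kd_i}\psi(\alpha_iM,\varepsilon_i,d_i).$$

**Lemma 5.2 (Concentration).** *Fix a law in $\mathcal P(\tau,u)$. Condition on a history, satisfying $\mathcal S$, up to the start of a complete epoch $k$. With probability at least $1-4|\Pi|Te^{-L}$,*

$$\max_{\pi\in V_k}|\hat v(\pi)-v(\pi)|\le w_k+\beta\qquad\text{and}\qquad w_k\le34\sqrt{\frac{\Sigma L}n}+\frac{65\Lambda L}n.$$

### 5.4 Regret Analysis of CUPE

The clipping bias $\beta$ is unknown, so CUPE may eliminate $\pi^*$. This can happen only when all remaining policies are within $8\beta$ of optimal. The proofs for this section are in Appendix C.

**Theorem 5.3 (Regret bound).** *CUPE always satisfies (2). For a universal $C$, every $\tau$ and every law in $\mathcal P(\tau,u)$,*

$$R_T\le C\Big(\sqrt{DTL}+ML\log T+\sum_i\frac L{\nu\alpha_i}+KT\sum_{i:\ \alpha_iM<48Kd_i}\psi(\alpha_iM,\tau_i,d_i)\Big).$$

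Taking $M=48K\max_id_i/\alpha_i$ empties the last sum. The leading term $\sqrt{DTL}$ is therefore attainable without knowing any correlation, at an additive cost of order $K\max_i(d_i/\alpha_i)\,L\log T$ beyond the warm-up.

Below, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polynomial in $K$, $1/\nu$, $\log T$ and $\log|\Pi|$.

**Theorem 5.4 (Tightness).** *Let $\Pi$ be finite, let Assumptions 3.2 and 3.3 hold, and let $\alpha_i\ge T^{-1/2}$ for all $i$.*

*(a) The minimax regret on $\mathcal P(\tau,u)$ is $\tilde\Theta\big(\sqrt{DT}+\sum_iA_i\big)$.*

*(b) For each $u$ and $M\ge\sqrt T$, one learner has regret $\tilde O(M+F(M,\tau))$ on $\mathcal P(\tau,u)$ for all $\tau$ simultaneously. In particular, its regret under a perfect judge is $\tilde O(M)$.*

**Remark 5.5.** If an optimal policy gives *every* arm a share of at least $u$, then Theorem 5.3 holds for that $u$ even when CUPE is run with input $0$.

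**Remark 5.6.** Suppose $\alpha_i\equiv\alpha$ and (2) is replaced by the shared budget $\sum_iN^{\rm G}_t(i)\le\alpha t+1$. Then regret $\tilde O(\sqrt{DT})$ is attainable for every finite class, with $u=0$. The terms $A_i$ are thus the price of budgeting each arm separately.

## 6 Examples

Take two arms, contexts $\{1,\dots,T\}$, $\alpha_i=T^{-1/3}$ and $\tau_i=T^{-1/6}/4$. Then $C_\alpha\le D\le3$, so the CUUCB rate is $\tilde O(T^{1/2})$. Ignoring the judge achieves $\tilde O(T^{2/3})$. To see this, run CUPE with $f_i\equiv0$ and $M=T^{2/3}$, and use $\varepsilon_i\le1$ in its analysis.

A threshold router chooses arm 2 above a cutoff, so $s_1=s_2=1$. An interval router chooses arm 2 on a possibly empty interval, so $s_2=T$. Both classes have $\log|\Pi|=O(\log T)$. Theorems 4.2 and 5.4 give the following rates.

| Policy class | Traffic floor | Further requirement | Optimal worst-case regret |
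|---|---|---|---|
| Thresholds | any $u$ | none | $\tilde\Theta(T^{1/2})$ |
| Intervals | $u\ge T^{-1/6}$ | none | $\tilde\Theta(T^{1/2})$ |
| Intervals | $T^{-1/3}\le u\le T^{-1/6}$ | none | $\tilde\Theta(T^{1/3}/u)$ |
| Intervals | $u\le T^{-1/3}$ | none | $\tilde\Theta(T^{2/3})$ |
| Intervals | $u=0$ | regret $\tilde O(T^{1/2})$ under a perfect judge | $\tilde\Theta(T^{13/18})$ |

The instances of Lemma 4.1 have $\mathrm{Var}^{\rm G}(i)\ge1/64$, so here $\rho(i)^2\ge1-4T^{-1/3}$ on every arm. In the fourth row, such a judge does not improve the exponent at all. In the fifth, exploiting perfect judges forces a worse exponent than ignoring the judge.

We have not optimized the dependence on $K$ or $\log|\Pi|$, and we make no claim that CUPE is computationally efficient.

## References

Anonymous. Learning with coupled uncertainty. Manuscript under double-blind review.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

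N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.

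K. Lee and M. R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

J. M. Robins and A. Rotnitzky. Semiparametric efficiency in multivariate regression models with missing data. *JASA*, 1995.

A. N. Sridhar, R. Singh, M. Mahdavi, and V. Narayanan. Correlation-aware contextual bandits with surrogate rewards for LLM routing. arXiv:2607.09015, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

C.-Y. Wei, H. Luo, and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? *COLT*, 2020.

## A Supporting Technical Results

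These facts are standard. We include proofs to fix the constants.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be adapted, with conditional means $\bar Y_t$ given the past, and let $L\ge1$.*

*(a) If $Y_t\in[0,1]$, each of $\sum Y_t\le2\sum\bar Y_t+L$ and $\sum\bar Y_t\le2\sum Y_t+2L$ fails with probability at most $e^{-L}$.*

*(b) If $|Y_t|\le R$ and $n=2^k$, then with probability at least $1-2(k+1)e^{-L}$,*
$$\Big|\sum(Y_t-\bar Y_t)\Big|\le3\sqrt{L\textstyle\sum Y_t^2}+4RL.$$

*Proof.* (a) On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$ have mean at most one. Apply Markov's inequality.

(b) For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$ (Cesa-Bianchi et al., 2007). Put $S=\sum Y_t^2$. The same argument, applied with both signs, gives
$$\Big|\sum(Y_t-\bar Y_t)\Big|\le\lambda S+L/\lambda$$
for all $\lambda\in\{2^{-j}/(2R):0\le j\le k\}$, with the stated probability. Let $\lambda^*=\sqrt{L/S}\ge1/(R\sqrt n)$. If $\lambda^*\ge1/(2R)$, the largest grid point gives at most $4RL$. Otherwise a grid point in $(\lambda^*/2,\lambda^*]$ gives at most $3\sqrt{LS}$. ∎

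**Lemma A.2.** *Let $Q_1$ be uniform on $V$ and $Q_{t+1}\propto Q_te^{g_t}$, with $g_t\in[0,1]^V$. Then every $\pi\in V$ satisfies $\sum g_t(\pi)\le\log|V|+2\sum\langle Q_t,g_t\rangle$.*

*Proof.* $|V|^{-1}e^{\sum g_t(\pi)}\le\prod_t\langle Q_t,e^{g_t}\rangle\le\prod_t(1+2\langle Q_t,g_t\rangle)$. ∎

**Lemma A.3.** *For a law in $\mathcal P(\tau,u)$, there is a warm-up event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2Ke^{-L}$ and $\mathbb E[\varepsilon_i^2\mathbb 1_{\mathcal G}]\le3\tau_i^2$ for all $i$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $2\times2$ matrices of norm at most $R$, whose expectation has least eigenvalue $\mu$. Its least eigenvalue is at most $\mu/2$ with probability at most $2e^{-\mu/(8R)}$.

Fix $i$ and let $\phi=\big(1,(r^{\rm C}(i)-\mathbb Er^{\rm C}(i))/\sqrt{\mathrm{Var}^{\rm C}(i)}\big)$. Then $\mathbb E\phi\phi^\top=I$ and $\|\phi\|^2\le2/\nu$. So the empirical second moment of $\phi$ over the $n_0$ labeled pulls is at least $I/2$, except with probability $2e^{-L}$. Let $\mathcal G$ be the event that this holds for all arms.

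Let $f^*$ and $\hat f$ be the population and empirical least-squares lines. On the sample, $\hat f-f^*$ is an orthogonal projection of $r^{\rm G}(i)-f^*$. On $\mathcal G$, therefore,
$$\|\hat f-f^*\|_P^2\le2\|\hat f-f^*\|_{\rm emp}^2\le2\|r^{\rm G}(i)-f^*\|_{\rm emp}^2 .$$
The right side has mean at most $2\tau_i^2$. Clipping can only reduce the error, so orthogonality gives $\varepsilon_i^2\le\tau_i^2+\|\hat f-f^*\|_P^2$. ∎

## B Proofs for the Lower Bounds

### B.1 Proof of Lemma 4.1

Take $z_1,\dots,z_n$ and $\pi_0,\dots,\pi_n$ from Definition 3.1 for arm $a$, and put $\delta=\kappa h/2$. Let $x$ be uniform on the $z_l$, let $\xi$ be uniform on $\{\pm1/8\}$, and let $Z$ be Bernoulli($\kappa$), all independent. In every instance,
$$r^{\rm C}(i)=\tfrac12+\xi-\delta\,\mathbb 1\{i=a\}.$$
Under $P_0$ set $r^{\rm G}=r^{\rm C}$. Under $P_j$, $j\ge1$, set
$$r^{\rm G}(i)=r^{\rm C}(i)+hZ\,\mathbb 1\{i=a,\ x=z_j\}.$$

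All rewards lie in $[0,1]$, and $\mathrm{Var}^{\rm C}(i)=1/64$. The only residual variance that can be nonzero is that of arm $a$, and it is at most $\kappa h^2/n\le\tau_a^2$.

Under $P_j$, arm $a$ is better than the other arms by $\delta$ at $z_j$ and worse by $\delta$ elsewhere. Under $P_0$ it is worse by $\delta$ everywhere. Thus, for each $0\le j\le n$, the policy $\pi_j$ is optimal at every context under $P_j$. Its shares are multiples of $1/n\ge u$. This proves membership in the stated classes.

Write $R_j=R_T(P_j)$. We have $R_0=\delta\,\mathbb E_0N_T(a)$, so (2) gives
$$\mathbb E_0N^{\rm G}_T(a)\le\alpha_aR_0/\delta+1.\tag{5}$$

Run the learner on $P_0$ and $P_j$ with the same $(x_t,\xi_t,Z_t)$ and the same internal randomness. The runs agree until the first *hit*, meaning a labeled pull of $a$ at $z_j$ with $Z_t=1$ in the $P_0$ run. Let $G_j$ count the labeled pulls of $a$ at $z_j$ in that run. The $Z_t$ are independent of that run, so a hit occurs with probability at most $\kappa\,\mathbb E_0G_j$.

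The context $x_t$ is independent of whether a hit occurred before round $t$. Hence
$$\mathbb P_j(x_t=z_j,\ i_t\ne a)\ge\frac{1-\kappa\,\mathbb E_0G_j}n-\mathbb P_0(x_t=z_j,\ i_t=a).$$
Multiply by $\delta$, sum over $t$, average over $j$, and use (5):
$$\frac1n\sum_{j=1}^nR_j\ge\frac{\delta T}n\Big(1-\frac{2\alpha_aR_0}{hn}-\frac\kappa n\Big)-\frac{R_0}n .$$
If $R_0\le hn/(8\alpha_a)$, the bracket is at least $1/2$. Then $R_0+\max_{j\ge1}R_j\ge\kappa hT/(4n)$, which proves the lemma. ∎

### B.2 Proof of Theorem 4.2

We bound the worst-case regret below by a universal multiple of each of at most $2K+1$ terms. Averaging these bounds gives the theorem. Terms for arms with $\tau_a=0$ vanish and need no proof.

**The terms $\sqrt T$ and $\tau_a\sqrt{T/\alpha_a}$.** Put all mass on one context where some policy chooses $a$ and another does not. All shares are then $0$ or $1$. Give every other arm $r^{\rm G}=r^{\rm C}=\frac12+\xi$. Let $\eta$ be an independent sign with mean $+\epsilon$ or $-\epsilon$. For arm $a$, use one of two families:

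1. $r^{\rm G}(a)=r^{\rm C}(a)=\frac12+\eta/8$. The learner sees at most $N=T$ copies of $\eta$, and the gap is $\Delta=\epsilon/8$.
2. $r^{\rm C}(a)=\frac12+\xi$ and $r^{\rm G}(a)=r^{\rm C}(a)+\tau_a\eta$. The learner sees at most $N=\lfloor\alpha_aT+1\rfloor\le2\alpha_aT$ copies, and $\Delta=\tau_a\epsilon$.

Take $\epsilon=1/(4\sqrt N)$. All these laws lie in $\mathcal P(\tau,u)$, since $(1-\epsilon^2)/64\ge1/100$. In either family, the two laws of the history have KL divergence at most $N\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4N\epsilon^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$. The two regrets therefore sum to
$$\Delta\sum_t\big(\mathbb P_+(i_t\ne a)+\mathbb P_-(i_t=a)\big)\ge\Delta T/2 .$$
The largest of the resulting bounds is at least a universal multiple of $\sqrt{DT/K}$.

**The term $A_a$ in (a).** Apply Lemma 4.1 with
$$n=\lfloor m_a\rfloor\ge m_a/2,\qquad\kappa=\frac{n^2}{8\alpha_aT}\le\frac18,\qquad h=\min\Big\{\frac14,\ \tau_a\sqrt{n/\kappa}\Big\}.$$
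In both cases of the lemma, some instance has regret at least
$$\frac{hn}{64\alpha_a}=\frac1{64}\min\Big\{\frac n{4\alpha_a},\ \tau_a\sqrt{\frac{8nT}{\alpha_a}}\Big\}\ge\frac{A_a}{512}.$$

**The term $T\psi$ in (b).** Let $B=\alpha_aM\ge1$, and suppose $33B\le d_a$. Put $n^\circ=(B^2/\tau_a^2)^{1/3}\ge1$. Let $n$ be the integer nearest to $\lceil n^\circ\rceil$ in the nonempty range $[\lceil32B\rceil,\lfloor d_a\rfloor]$. Then
$$\min\{n^\circ,d_a/2\}\le n\le\max\{33B,2n^\circ\}.\tag{6}$$
Take $h=8B/n\le1/4$ and $\kappa=\min\{1/8,n\tau_a^2/h^2\}$. By hypothesis, $R_T(P_0)\le M=hn/(8\alpha_a)$. Lemma 4.1 therefore gives regret at least
$$\frac{\kappa hT}{8n}=\frac T8\min\Big\{\frac B{n^2},\ \frac{n\tau_a^2}{8B}\Big\}.$$
Since $B/(n^\circ)^2=n^\circ\tau_a^2/B=(\tau_a^4/B)^{1/3}$, (6) shows that this is at least $T\psi(B,\tau_a,d_a)/(8\cdot33^2)$. ∎

## C Proofs for Coupled Uncertainty Policy Elimination

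We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the rounds before $t$.

### C.1 Proof of Lemma 5.1

Fix $i$ and let $\bar p=\mathbb P_t(i_t=i)$. If $\theta_i>0$, then by (3) the earner has share at least $(\hat u_i-\zeta)/2\ge\hat u_i/4$. It has weight at least $1/(4K)$ in $W_t$. So $\bar p\ge\theta_i$ in all cases, and
$$\mathbb E_t\big[\ell_t\mathbb 1\{i_t=i\}\big]\le\frac{\alpha_i}4(\bar p+\theta_i)\le\frac{\alpha_i\bar p}2 .$$
For $J_t=(\ell_t-\alpha_i)\mathbb 1\{i_t=i\}$, it follows that
$$\mathbb E_te^{J_t}\le1-\bar p+\bar p\,e^{-\alpha_i}\big(1+(e-1)\alpha_i/2\big)\le1 .$$
By Ville's maximal inequality, the partial sums of $J_t$ ever reach $L$ with probability at most $e^{-L}$. The warm-up left $L$ unspent labels. A union bound over arms finishes the proof. ∎

### C.2 Proof of Lemma 5.2

**Step 1: the radius.** We have $|y_t|\le2\Lambda$ and $Q_t\le4W_t$. Hence $g_t\in[0,1]^V$ and $\langle Q_t,g_t\rangle\le p_ty_t^2/\Lambda^2$. Let $e_i=r^{\rm G}(i)-f_i(r^{\rm C}(i))$. Since $q_t(i|x)\ge\alpha_i/4$,
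$$\mathbb E_t[p_ty_t^2]\le2\,\mathbb E_t\sum_{i:\ p_t(i|x_t)>0}\Big(1+\frac{e_i^2}{q_t(i|x_t)}\Big)\le8\Sigma .$$
Lemma A.1(a) gives $\sum\langle Q_t,g_t\rangle\le16n\Sigma/\Lambda^2+L$. Lemma A.2 then gives
$$\max_{\pi\in V}\sum_tY_t(\pi)^2\le128n\Sigma+12\Lambda^2L,$$
which implies the stated bound on $w_k$.

**Step 2: coverage.** Fix $\pi\in V$. Hold the realized functions $p_t,q_t$ fixed, and let $\bar{\mathbb E}$ average over a uniform round $t$ of the epoch and a fresh draw $(x,r^{\rm G},r^{\rm C})$. Under $\bar{\mathbb E}$, write $p,q,\hat r,e$ for the pull probability, label probability, calibrated score and residual of arm $\pi(x)$.

Since $Q'_t\le4W_t$, we have $\langle Q'_t,g'_t\rangle\le4K/H=4L/n$. Lemma A.2 gives $\sum g'_t(\pi)\le9L$. Lemma A.1(a) then gives $\sum\mathbb E_tg'_t(\pi)\le20L$, that is,
$$\bar{\mathbb E}\min\{H,1/p\}\le20K.\tag{7}$$

**Step 3: clipping bias.** We have $\frac1n\sum\mathbb E_tY_t(\pi)=\bar{\mathbb E}\big([\hat r]_{\Lambda p}+[e]_{\Lambda pq}\big)$ and $v(\pi)=\bar{\mathbb E}(\hat r+e)$. These differ by at most $\bar{\mathbb E}\,b$, where
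$$b=(\hat r-\Lambda p)_++(|e|-\Lambda pq)_+\le2 .$$
Each of $K/H$, $K/\Lambda$ and $K\zeta$ is at most $\Lambda L/n$. We split the expectation into three parts.

*Poorly covered contexts.* By (7) and Markov's inequality, the event $1/p>\min\{H,\Lambda\}$ contributes at most $40\Lambda L/n$. Off this event, $\Lambda p\ge1$. The first term of $b$ then vanishes, and so does the second if $q=1$.

*Arms with $\theta_i=0$.* By (3), each such arm has $u_\pi(i)\le6\zeta$. Together they contribute at most a further $6K\zeta\le6\Lambda L/n$.

*The remainder.* For an arm with $\theta_i>0$, let $E_i$ be the event that $\pi(x)=i$, $1/p\le\min\{H,\Lambda\}$ and $q<1$. The earner lies in $V_0$ and has $\hat u_i\ge2\zeta$, so
$$u\le2\hat u_i+2\zeta\le3\hat u_i.\tag{8}$$
Hence $\theta_i\ge u/(48K)$. By (4), $p\ge1/(8Ks_i)$ on $E_i$. Put $B=\alpha_iM$. Since $\Lambda\ge4M$, on $E_i$ we have
$$\Lambda pq\ge B(p+\theta_i)\ge\max\Big\{Bp,\ \frac B{48Kd_i}\Big\}.\tag{9}$$

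If $B\ge48Kd_i$, then $b=0$ on $E_i$. Otherwise we use $(y-z)_+\le y\,(y/z)^\omega$, valid for $y\ge0$ and $z,\omega>0$. With $\omega=1$, (7) and (9) give
$$\bar{\mathbb E}[b\mathbb 1_{E_i}]\le\min\Big\{\frac{20K}B,\ \frac{48Kd_i\varepsilon_i^2}B\Big\}.$$
With $\omega=1/3$, Hölder's inequality and (7) give
$$\bar{\mathbb E}[b\mathbb 1_{E_i}]\le B^{-1/3}\,\bar{\mathbb E}\big[|e_i|^{4/3}p^{-1/3}\mathbb 1_{E_i}\big]\le\Big(\frac{20K\varepsilon_i^4}B\Big)^{1/3}.$$
Summing the three parts, $\bar{\mathbb E}\,b\le46\Lambda L/n+\beta$.

**Step 4: fluctuations.** Lemma A.1(b) with $R=2\Lambda$ gives
$$\Big|\hat v(\pi)-\frac1n\sum\mathbb E_tY_t(\pi)\Big|\le\frac3n\sqrt{L\textstyle\sum Y_t(\pi)^2}+\frac{8\Lambda L}n .$$
Adding the bias yields $|\hat v(\pi)-v(\pi)|\le w_k+\beta$. Over all $\pi$, the total failure probability is at most $\big(1+|\Pi|+2|\Pi|(k+1)\big)e^{-L}\le4|\Pi|Te^{-L}$. ∎

### C.3 Proof of Theorem 5.3

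The safeguard enforces (2). Consider the run without it. Intersect $\mathcal S$, $\mathcal G$, the event that (2) holds, and the events of Lemma 5.2 for all complete epochs. This intersection fails with probability at most
$$\big(2K|\Pi|+3K+4|\Pi|T^2\big)e^{-L}\le1/T .$$
So its failure, and the difference between the two runs, add $O(1)$ to the regret. The warm-up adds at most its length, which is $O\big(\sqrt{KTL}+\sum_iL/(\nu\alpha_i)\big)$.

After the warm-up, $\pi_t$ is independent of the data of round $t$. The expected regret of that round is therefore $\mathbb E[v(\pi^*)-v(\pi_t)]$. We bound these gaps on the intersection above.

If $\pi^*\in V_k$, Lemma 5.2 shows that every $\pi\in V_{k+1}$ has gap at most $6w_k+2\beta$. If $\pi^*$ is eliminated in epoch $k$, then
$$4w_k<\max_{V_k}\hat v-\hat v(\pi^*)\le2w_k+2\beta,$$
so $w_k<\beta$. In that case all of $V_{k+1}$, and hence every later set, has gap at most $8\beta$. Thus, for every complete epoch $k$, each policy in $V_{k+1}$ has gap at most $6w_k+8\beta$.

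Epoch $k+1$ has at most $2^{k+1}$ rounds, and $\Lambda L/n=4ML/n+\sqrt{KL/n}$. Summing over complete epochs $k$, the gaps total at most
$$1+\sum_k12\cdot2^kw_k+8T\beta=O\big(\sqrt{\Sigma TL}+ML\log T+T\beta\big).$$

It remains to average over the warm-up. By Lemma A.3 and Jensen's inequality, $\mathbb E[\sqrt\Sigma\,\mathbb 1_{\mathcal G}]\le\sqrt{3D}$. As a function of $\varepsilon^2$, $\psi(B,\varepsilon,d)$ is concave, nondecreasing and zero at zero. Hence $\mathbb E[\psi(B,\varepsilon_i,d)\mathbb 1_{\mathcal G}]\le3\psi(B,\tau_i,d)$. The theorem follows. ∎

### C.4 Proof of Theorem 5.4 and the remarks

Throughout, $\sum_i1/\alpha_i\le K\sqrt T$.

**Part (a).** The lower bound is Theorem 4.2(a). For the upper bound, take $M=\max\{1,48K\sum_iA_i\}$ and note that
$$A_i=\min\Big\{\frac{d_i}{\alpha_i},\ \sqrt{\frac T{\alpha_i}},\ \frac{\tau_iT^{3/4}}{\alpha_i^{1/4}},\ \tau_i\sqrt{\frac{d_iT}{\alpha_i}}\Big\}.$$
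If $\tau_i=0$ or the first entry is the minimum, arm $i$ contributes nothing to the last sum in Theorem 5.3. Otherwise the minimum is the second, third or fourth entry. The first, second or third entry of $\psi$, respectively, then gives
$$T\psi(\alpha_iM,\tau_i,d_i)\le T\psi(\alpha_iA_i,\tau_i,d_i)\le A_i .$$

**Part (b).** Run CUPE with parameter $33\cdot48KM$. Only arms with $33\alpha_iM<d_i$ remain in the last sum of Theorem 5.3, and $\psi$ is nonincreasing in its first argument. This gives $\tilde O(M+F(M,\tau))$. Finally, $F(M,0)=\sqrt{KT}\le\sqrt K\,M$. ∎

**Remark 5.5.** With input $0$ we have $V_0=\Pi$. The filter defining $V_0$ was used only to obtain (8). Under the stronger hypothesis, (8) follows from (3) and $\hat u_i\ge\hat u_{\pi^*}(i)$ whenever $\pi^*\in V$. Section C.3 uses the accuracy of $\hat v$ only in those epochs. ∎

**Remark 5.6.** Run CUPE with $u=0$, $M=48K/\alpha$ and $\theta_i=1/K$ for all $i$, applying the safeguard to the shared budget. Then $\mathbb E_t\ell_t\le\frac\alpha4(1+\sum_i\theta_i)=\alpha/2$. The proof of Lemma 5.1 therefore applies with $J_t=\ell_t-\alpha$. Inequality (9) now holds with $d_i$ replaced by $1$, so Lemma 5.2 holds with $\beta=0$. Section C.3 gives regret $\tilde O(\sqrt{DT}+1/\alpha)=\tilde O(\sqrt{DT})$. ∎
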